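# How long must a pseudo-residual be? Variance estimation beyond dimension eight

Claude

*Autonomous unpublished manuscript*

The error variance in a regression model with a twice differentiable mean is commonly estimated by a sum of squared pseudo-residuals. We determine how many observations a pseudo-residual must be allowed to combine if such an estimate is to be rate optimal on every design in $[0,1]^d$. The answer is $d+2$ for $d\le 8$ and $3\cdot2^{d-1}$ for $d\ge9$, so it jumps from 10 to 768. The jump occurs already for evenly spread designs. For these designs we also find, for every length between $d+2$ and $3\cdot2^{d-1}$, the exact power of the sample size that is lost.

*Key Words:* variance estimation, pseudo-residuals, high dimension, irregular design, Whitney extension

## 1. INTRODUCTION

Suppose that we observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
on a deterministic design $X=(X_1,\dots,X_n)$ in $[0,1]^d$. The errors are independent $\mathcal N(0,\sigma^2)$ with $\sigma^2\in[1,2]$. The function $f$ belongs to the class $\mathcal F(L)$ of functions on $\mathbb R^d$ with $L$-Lipschitz gradient. The target is $\sigma^2$.

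Gasser et al. (1986) and Hall et al. (1990) estimated $\sigma^2$ from *pseudo-residuals*, that is, linear combinations of a few observations which nearly cancel $f$. Spokoiny (2002) built multivariate pseudo-residuals from linear fits on minimal neighborhoods. He obtained the rate $n^{-1/2}+n^{-4/d}$ and showed that, on the regular grid, root-$n$ estimation ends at $d=8$. The grid was studied further by Munk et al. (2005) and Cai et al. (2009).

Irregular designs can be more informative. For a random design and $d>8$, Dobriban et al. (2026) reach $n^{-6/(d+4)}$ with pseudo-residuals of $d+3$ observations. Aronow and Lopatto (2026) obtain the same rate and prove that its exponent is minimax when the design density is rough and unknown.

Cancelling a linear function takes only $d+2$ observations, and Spokoiny's pseudo-residuals on the grid use at most $2d+1$. We ask whether anything is lost by keeping pseudo-residuals this short, when their points and weights may be chosen in the best possible way. We show that only a constant factor is lost up to dimension 8. From dimension 9 on, exponentially many observations per pseudo-residual are needed, and we compute the price of using fewer.

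The threshold $3\cdot2^{d-1}$ is the sharp finiteness number in Whitney's extension problem for $C^{1,1}$, found by Shvartsman (1987); see also Brudnyi and Shvartsman (2001). We use their extension theorem to prove sufficiency, and our hierarchical designs are in the spirit of their sharpness examples. Their sharpness statement does not by itself give necessity here. It concerns the interpolation of one given data vector, whereas a statistician may use any pseudo-residuals that the design offers.

## 2. THE ESTIMATES

### 2.1. Pseudo-residuals and their length

The *length* of $c\in\mathbb R^n$, and of the pseudo-residual $c^\top Y$, is the number of nonzero entries of $c$. We write $|c|$ for the Euclidean norm, $|c|_1$ for the $\ell_1$-norm, and
$$c(f)=\sum_i c_if(X_i),\qquad \beta(c)=\sup_{f\in\mathcal F(1)}|c(f)|.$$
The value $\beta(c)$ is finite exactly when $c$ annihilates all affine functions. Multiplying all points by $r>0$ multiplies $\beta$ by $r^2$.

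Let $\mathcal Q_m$ consist of all estimates
$$\widetilde\sigma^2=a_0+\sum_\nu (c_\nu^\top Y)^2\tag{1}$$
in which every $c_\nu$ has length at most $m$. The constant $a_0$, the number of terms and the vectors $c_\nu$ may depend on the design in any way. The supports may overlap and need not be local.

The risk of an estimate is $\sup_{f,\sigma^2}\boldsymbol E|\widetilde\sigma^2-\sigma^2|$. Let $R_m(X)$ be its infimum over $\mathcal Q_m$, and let $R(X)$ be its infimum over all measurable estimates.

Throughout, $C$ and $\gamma$ denote positive constants depending only on $d$ and $L$, and $n\ge n_0(d,L)$.

### 2.2. Procedure with a prescribed length

Let $K_m(t)$ be the largest number of unit vectors with disjoint supports, lengths at most $m$, and $\beta\le t$. Given such vectors $c_1,\dots,c_K$, put
$$\widehat\sigma^2=\frac1K\sum_{\nu=1}^K(c_\nu^\top Y)^2 .$$
The summands are independent. The bias is at most $L^2t^2$ and the variance is at most $C(1+t^2)/K$. Hence
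$$R_m(X)\le C\bigl(t^2+K_m(t)^{-1/2}\bigr).\tag{2}$$
We choose $t$ to minimize the right side up to a factor 2. This choice uses only the design, and the resulting estimate attains all the upper bounds below.

## 3. PROPERTIES

Put $N^*=3\cdot2^{d-1}$.

**THEOREM 3.1.** *Let $m^*=d+2$ for $d\le8$ and $m^*=N^*$ for $d\ge9$. If $m\ge m^*$, then $R_m(X)\le CR(X)$ for every design. If $m<m^*$, then $\sup_X R_m(X)/R(X)$ grows at least as a positive power of $n$.*

### 3.1. The rate for shorter pseudo-residuals

Let $d\ge 9$. For $\kappa\in\{1,\frac32,2,\dots,d\}$ and $k=\lfloor\kappa\rfloor$, define
$$N_\kappa=\max\; b_\kappa(d_1)\prod_{j=2}^k(d_j+1),\qquad
b_\kappa(s)=\begin{cases}s+2,&\kappa\text{ an integer},\\ \max(s+2,\,2s),&\text{otherwise.}\end{cases}\tag{3}$$
The maximum is over positive integers with $d_1+\dots+d_k=d$. Allowing zero parts does not change it. Indeed, moving a unit from a part $\ge2$ to a zero part multiplies one factor by at least $2/3$ and another by at least $3/2$.

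We have $N_1=d+2$, $N_{3/2}=2d$ and $N_d=N^*$. For $d+2\le m<N^*$, put
$$\kappa(m)=\min\{\kappa:N_\kappa>m\},\qquad \alpha=\frac{d-8}{4d}.$$

Call a design *evenly spread* if every closed axis-parallel cube of side $12n^{-1/d}$ in $[0,1]^d$ contains at least one and at most $24^d$ design points. The regular grid is an example. The particular constants are chosen only for convenience.

**THEOREM 3.2.** *Let $d\ge9$, $d+2\le m<N^*$ and $\kappa=\kappa(m)$. Every evenly spread design satisfies*
$$R_m(X)\le Cn^{\alpha/\kappa}R(X).$$
*Every design satisfies $R_m(X)\le Cn^{\alpha/(\kappa-1)}R(X)$.*

### 3.2. Non-Gaussian case

The three theorems of this section remain true if the risk also includes a supremum over all centered error laws with variance $\sigma^2$ and fourth moment at most $C_4$, where $C_4\ge12$. The constants then depend on $C_4$. Indeed, (2) uses only four moments, and enlarging the model preserves all lower bounds.

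### 3.3. Rate optimality

**THEOREM 3.3.** *Let $d\ge9$, $d+2\le m<N^*$ and $\kappa=\kappa(m)$. For every large $n$ there is an evenly spread design with*
$$R(X)\le Cn^{-1/2},\qquad R_m(X)\ge\gamma\, n^{-1/2+\alpha/\kappa}.$$
*Consequently,*
$$\sup_{X\text{ evenly spread}}\frac{R_m(X)}{R(X)}\asymp n^{\frac{d-8}{4d\,\kappa(m)}}.$$

For example, length $d+2$ can yield only $n^{-(d+4)/(3d)}$ on a design where $n^{-1/2}$ is attainable. For $d=9$ the loss is $n^{1/(36\kappa)}$, with the following steps. It disappears at $m=768$.

| $m$ from | 11 | 18 | 36 | 50 | 80 | 96 | 144 | 162 | 243 | 324 | 432 | 576 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\kappa(m)$ | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 | 9/2 | 5 | 6 | 7 | 8 | 9 |

*Remark 3.1.* The functions used to prove Theorem 3.3 are smooth and, together with their gradients, uniformly small. The lower bound therefore holds for the usual Hölder balls too.

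*Remark 3.2.* Over completely arbitrary designs the threshold $m^*$ is exact. Below it, we only locate the exponent of the loss between $\alpha/\kappa$ and $\alpha/(\kappa-1)$.

## 4. PROOFS

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ equal to 1 for $|x|\le1/8$ and to 0 for $|x|\ge1/4$.

### 4.1. Proof of Theorem 3.1

**LEMMA 4.1.** *Any $K\ge2d+2$ points of $[0,1]^d$ contain at least $K/(2d+4)$ disjoint groups of $d+2$ points, each of diameter at most $CK^{-1/d}$.*

*Proof.* Divide the cube into $J^d$ equal cells, with $J$ maximal subject to $J^d\le K/(2d+2)$. Form groups within cells. At most $(d+1)J^d\le K/2$ points are left over. ∎

Each group supports a unit vector annihilating affine functions. Taylor's formula gives
$$K_{d+2}(Cn^{-2/d})\ge n/(2d+4).\tag{4}$$
Thus $R_{d+2}(X)\le C(n^{-4/d}+n^{-1/2})$ for every design. The submodel $f=0$ gives $R(X)\ge\gamma n^{-1/2}$. This proves sufficiency for $d\le8$.

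If $m\le d+1$ and the design is in general position, every nonzero $c$ of length at most $m$ has $\beta(c)=\infty$. Only constants in $\mathcal Q_m$ then have finite risk, so $R_m(X)=1/2$. The remaining cases of necessity follow from Theorem 3.3. Sufficiency for $d\ge9$ follows from (2) and the next statement.

**PROPOSITION 4.1.** *Let $d\ge9$. For every design there is $t\in[n^{-1/4},Cn^{-2/d}]$ such that $K_{N^*}(t)\ge t^{-4}$ and $R(X)\ge\gamma t^2$.*

We use the finiteness theorem of Shvartsman (1987) and Brudnyi and Shvartsman (2001); see also Shvartsman (2008, Section 1).

*If a function on a finite subset of $\mathbb R^d$ agrees, on each set of at most $N^*$ points, with some member of $\mathcal F(1)$, then it agrees on the whole set with a member of $\mathcal F(C(d))$.*

The version whose norm also includes $\sup|f|$ and $\sup|\nabla f|$ implies this one. Replace each local interpolant $f$ by $\chi(x)\epsilon^2f(x/\epsilon)$ with small $\epsilon$, extend, and scale back.

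The separation theorem for convex sets gives the following dual form, with a constant $\Gamma=\Gamma(d)$.

**(F)** *Let $I\subset\{1,\dots,n\}$. If $|c^\top\theta|\le\beta(c)$ for all $c$ supported in $I$ of length at most $N^*$, then some $f\in\mathcal F(\Gamma)$ satisfies $f(X_i)=\theta_i$ for all $i\in I$.*

Repeated design points are allowed here, since the hypothesis forces equal values at them.

*Proof of Proposition 4.1.* Let $t_0=\inf\{t>0:K_{N^*}(t)\ge t^{-4}\}$. By (4) and $K_{N^*}\le n$, we have $n^{-1/4}\le t_0\le Cn^{-2/d}$. Put $t=2t_0$ and $t_1=t_0/2$. It remains to prove $R(X)\ge\gamma t_1^2$.

Let $A$ be the union of the supports in a family realizing $K_{N^*}(t_1)$. Then $\#A\le N^*t_1^{-4}$. By maximality, every $c$ of length at most $N^*$ vanishing on $A$ satisfies $\beta(c)\ge t_1|c|\ge t_1|c|_1/N^*$. Applying (F) off $A$ to vectors with entries $\pm t_1/N^*$ gives
$$\beta(c)\ge2\eta t_1|c|_1\quad\text{for all }c\text{ vanishing on }A,\qquad \eta=(2N^*\Gamma)^{-1}.\tag{5}$$

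Let $B$ be the set of indices $i$ for which there is a vector $c^i$ of length at most $N^*$ with $c^i_i=1$ and $\beta(c^i)\le\eta t_1$. We claim that $\#B\le2N^*\#A$.

Draw an arrow from $i\in B$ to every other $j\in B$ with $c^i_j\neq0$. All out-degrees are below $N^*$, so the graph can be colored with $2N^*$ colors. If the claim fails, it has an independent set $I$ with $\#I>\#A$. Some nontrivial combination $c=\sum_{i\in I}a_ic^i$ then vanishes on $A$. Since $c_i=a_i$ on $I$, we get $\beta(c)\le\eta t_1|a|_1\le\eta t_1|c|_1$, contrary to (5). The claim follows.

For $i\notin B$, every $c$ of length at most $N^*$ satisfies $\eta t_1|c_i|\le\beta(c)$. By (F), every vector $\theta$ which vanishes on $B$ and has $\max|\theta_i|\le\gamma t_1$ is therefore the vector of values of a function in $\mathcal F(L)$.

We finish by moment matching, as in Wang et al. (2008). Let $\zeta_i$ be i.i.d. bounded variables with the first $d$ moments of $\mathcal N(0,1)$; Gauss–Hermite quadrature provides such a law. Put $\delta=\gamma_0t_1$ with small $\gamma_0$, and compare two models:

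- $\sigma^2=1$, with $\theta_i=\delta\zeta_i$ off $B$ and $\theta_i=0$ on $B$;
- $\sigma^2=1+\delta^2$, with $\theta=0$.

Both give product laws for $Y$. Off $B$, Taylor expansion of the shifted normal density in $L_1$ bounds the total variation distance by $C\delta^d$ per coordinate. These distances sum to at most $C/n$. On $B$, the total Kullback–Leibler divergence is at most $\#B\,\delta^4/4\le C\gamma_0^4$. For small $\gamma_0$, the two laws are thus within total variation $1/2$, and $R(X)\ge\delta^2/4$. ∎

### 4.2. Proof of Theorem 3.2

The main tool is the following lemma, proved in Section 4.4. In it, the points may lie anywhere in $\mathbb R^d$.

**LEMMA 4.2.** *Let $\kappa\in\{\frac32,2,\dots,d\}$ and $M\ge1$. There is $C_0=C_0(d,M)$ with the following property. Let $\lambda\ge C_0$, and let $c$ be a unit vector of length at most $M$ with $\beta(c)\le1$. Let $x_*$ be a point carrying its largest absolute entry. Assume one of the following:*

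*(a) points $y_1,\dots,y_d$ are given, with each $y_p$ within $\lambda^\kappa/(2d)$ of one of $x_*\pm\lambda^\kappa e_p$;*

*(b) the support of $c$ has diameter at most $\lambda^{\kappa-1}$.*

*Then there is a unit vector $c'$ of length at most $N_{\kappa-1/2}$ with $\beta(c')\le C_0\lambda$. It is carried by the support of $c$ and, in case (a), the points $y_p$.*

Take $t$ from Proposition 4.1, with $K=\lceil t^{-4}\rceil$ corresponding vectors $c_\nu$ and their points $x_{*\nu}$. Note that $N_{\kappa-1/2}\le m$.

*Evenly spread designs.* Put $H=C_1n^{-1/d}$ and $\lambda=(H/\sqrt t)^{1/\kappa}$. For large $C_1$ we have $\lambda\ge C_0$, and every point of the cube is within $H/(2d)$ of the design. After dividing all points by $\sqrt t$, case (a) applies to each $c_\nu$, with design points as the $y_p$. Scaling back gives $K$ unit vectors of length at most $m$ with $\beta\le C\lambda t$.

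An index belongs to at most one original support. It is added to the $\nu$th support only if its design point lies within $2H$ of $x_{*\nu}$. By even spreading, this happens for at most $C$ values of $\nu$. A greedy selection therefore leaves $\gamma K$ disjoint supports. By (2),
$$R_m(X)\le C\lambda^2t^2\le C\lambda^2R(X).\tag{6}$$
Since $t\ge n^{-1/4}$, we have $\lambda^2\le Cn^{\alpha/\kappa}$.

*Arbitrary designs.* Apply Lemma 4.1 to the points $x_{*\nu}$. This gives $\gamma K$ groups of diameter at most $h=Ct^{4/d}$. For one group, take one of its points $z$ and put $\psi(x)=\chi((x-z)/(8h))$. Choose a unit vector $a\in\mathbb R^{d+2}$ such that
$$c(f)=\sum_{\nu\text{ in the group}} a_\nu c_\nu(\psi f)$$
vanishes on affine functions.

The entries at the points $x_{*\nu}$ give $|c|^2\ge1/N^*$. If $f\in\mathcal F(1)$ and $Tf$ is its linear Taylor polynomial at $z$, then $\psi(f-Tf)\in\mathcal F(C)$. Hence $\beta(c)\le Ct$. The support of $c$ has at most $(d+2)N^*$ points and diameter at most $4h$, and different groups give disjoint supports.

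After normalization and rescaling, case (b) applies with $\lambda=C(t^{4/d-1/2})^{1/(\kappa-1)}$. So (6) holds again, now with $\lambda^2\le Cn^{\alpha/(\kappa-1)}$. ∎

### 4.3. Proof of Theorem 3.3

We build a set of $N_\kappa$ points which carries one very good pseudo-residual, while every pseudo-residual that omits a point is worse by a large factor $\lambda$.

Let $k=\lfloor\kappa\rfloor$, and let $d_1,\dots,d_k$ attain (3). If $\kappa$ is not an integer, then $N_\kappa>m\ge N_k$, so $b_\kappa(d_1)=2d_1$ and $d_1\ge3$. Split $\mathbb R^d$ into coordinate subspaces $E_j$ of dimensions $d_j$, with $e_1\in E_1$. Put
$$\ell_j=\lambda^{\kappa-k-1+j},\qquad j=1,\dots,k+1.$$
By a *simplex* in a space of dimension $q$ we mean $q+1$ fixed vectors which span the space and sum to zero.

*The configuration.* We define weighted sets $S_j$, each with a marked point. In $S_1$ the origin is marked.

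- If $\kappa$ is an integer, then $\ell_1=1$. Let $S_1$ consist of a simplex in $E_1$, with weights 1, and the origin, with weight $-(d_1+1)$.
- Otherwise $\ell_1=\sqrt\lambda$. Take a simplex $u_0,\dots,u_{d_1-1}$ in $E_1\cap e_1^\perp$. Let $S_1$ consist of the pairs $i\ell_1e_1$ and $i\ell_1e_1+u_i/\ell_1$, with weights $-1$ and $1$.

In both cases Taylor's formula shows that the weight vector has $\beta\le C$.

For $j\ge2$, take a simplex $u_0,\dots,u_{d_j}$ in $E_j$. Form $S_j$ from the copies $S_{j-1}+i\ell_je_1$, $0\le i\le d_j$, by moving the marked point $z_i$ of the $i$th copy by $u_i/\ell_j$. Keep all weights, and give $S_j$ the mark of copy 0.

For $f\in\mathcal F(1)$, these moves change the weighted sum of $f$ by a fixed multiple of
$$\ell_j^{-1}\sum_i\bigl(\nabla f(z_i)-\nabla f(z_0)\bigr)^\top u_i+O(1)=O(1).$$
Thus $S=S_k$ has $N_\kappa$ points. Its weight vector $w$ does not depend on $\lambda$, has no zero entry, and satisfies $\beta(w)\le C$.

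*Test functions.* A *$j$-block* is the part of $S$ coming from one copy of $S_j$. It has diameter $O(\ell_j)$ and, for large $\lambda$, distance at least $\ell_{j+1}/2$ from the rest of $S$. For such a block $v$, with marked point $z_v$, put $\chi_v(x)=\chi((x-z_v)/\ell_{j+1})$. Consider the following functions.

1. For integer $\kappa$ and each 1-block $v$: the function $\lambda\chi_v$, and $\lambda\chi_v(x)(x-z_v)_q$ for $1\le q\le d_1$.
2. For noninteger $\kappa$ and each 1-block $v$: the functions $\ell_2\chi_v(x)x_q$ for $2\le q\le d_1$, and $\lambda\chi((x-z)/\ell_1)$ for one point $z$ of each pair.
3. For each $j$-block $v$ with $j\ge2$: the functions $\ell_{j+1}\chi_v(x)x_q$, where $x_q$ runs over the coordinates of $E_j$.

Call them $g_l$. They belong to $\mathcal F(C)$ and vanish for $|x|\ge\lambda^\kappa$. Moreover $g_l|_S=\lambda G_l$, where the vectors $G_l$ do not depend on $\lambda$.

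A vector orthogonal to all $G_l$ is a multiple of $w$ on each 1-block, by item 1 or 2. Item 3 forces these multiples to agree within each 2-block, then within each 3-block, and so on. Hence the vector is a multiple of $w$. Since $w$ has no zero entry, compactness gives
$$\sum_l(c^\top G_l)^2\ge\gamma|c|^2\quad\text{whenever }c\in\mathbb R^{N_\kappa}\text{ has a zero entry.}\tag{7}$$

*The design.* Put $J=\lfloor(n/N_\kappa)^{1/d}\rfloor$ and $r=n^{-1/8}$, and define $\lambda$ by $r\lambda^\kappa=1/(4J)$. Then $\lambda^2\asymp n^{\alpha/\kappa}$. Divide the unit cube into $J^d$ cells, and place a copy of $rS$ at the center of each. Put the remaining $O(J^{d-1})$ points at the lowest corners of distinct cells.

As $N_\kappa\le3^d$, a cube of side $12n^{-1/d}$ contains a whole cell. It contains at most $(N_\kappa+1)(12N_\kappa^{-1/d}+2)^d\le24^d$ points. So the design is evenly spread. The $J^d$ copies of $w/|w|$ have $\beta\le Cr^2$, and (2) gives $R(X)\le Cn^{-1/2}$.

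For each cell center $z$, take the functions $r^2g_l((x-z)/r)$. For each remaining point $X_i$, take $\lambda r^2\chi(J(x-X_i))$. Let $f$ be a small constant times the sum of all these functions, with independent random signs. The supports have bounded overlap, so $f\in\mathcal F(L)$.

A vector $c$ of length at most $m<N_\kappa$ omits a point from every copy of $S$. By (7),
$$\boldsymbol E\,c(f)^2\ge\gamma\lambda^2r^4|c|^2.\tag{8}$$

Now let the estimate (1) have risk $\rho$, and put $V=\sum|c_\nu|^2$. Its mean is $a_0+V\sigma^2+\sum c_\nu(f)^2$. Comparing $\sigma^2=1$ with $\sigma^2=2$ at $f=0$ gives $V\ge1-2\rho$. Comparing $f$ with $0$ at $\sigma^2=1$ gives $\sum c_\nu(f)^2\le2\rho$. Averaging over the signs and using (8), we obtain
$$2\rho\ge\gamma\lambda^2r^4(1-2\rho).$$
Hence $\rho\ge\gamma n^{-1/2+\alpha/\kappa}$. ∎

### 4.4. Shortening a pseudo-residual

We prove Lemma 4.2. We may assume that the support points are distinct, since a repeated point gives a vector of length 2 with $\beta=0$.

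Suppose the lemma fails, and take a counterexample for each $C_0=1,2,\dots$. Regard this sequence, along a free ultrafilter, as a single configuration $S$ of finitely many points with hyperreal coordinates. In case (a), $S$ includes the points $y_p$. The number $\lambda$ is now infinite.

Write $a\lesssim b$ if $|a|\le Cb$ for some real $C$, and $a\ll b$ if $a/b$ is infinitesimal. Let $\operatorname{st}$ denote the standard part, that is, the limit along the ultrafilter. It suffices to find a vector $g$ on $S$ of length at most $N_{\kappa-1/2}$ with $|g|\gtrsim1$ and $\beta(g)\lesssim\lambda$.

In this section put
$$k=\lfloor\kappa-\tfrac12\rfloor,\qquad \ell_j=\lambda^{\kappa-k-1+j},\qquad \tau_j=1/\ell_j\ \ (0\le j<k),\qquad\tau_k=0 .$$
Thus $\ell_1=\sqrt\lambda$ if $\kappa-\frac12$ is an integer, and $\ell_1=\lambda$ otherwise.

For $1\le j\le k$, a *$j$-cluster* is a class of the equivalence relation $|x-y|\lesssim\ell_j$ on $S$. Let $o$ be the $k$-cluster of $x_*$. Only clusters contained in $o$ will be used.

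Write $[x,y]=\delta_y-\delta_x$. Call the dipole $\phi[x,y]$, with tail $x$ and head $y$, *admissible* if
$$\phi\lesssim\omega(|x-y|),\qquad \omega(D)=\min\Bigl\{1,\frac{\lambda}{D(D+\ell_1)}\Bigr\}.$$
For a vector $g$ on $S$, let $W(g)=\sum_xg(\{x\})\,x$ be its first moment.

A *scheme* assigns to each 1-cluster $v$ a set $P_v\subset S$ and a finite sum $g_v$ of admissible dipoles, with tails in $P_v\cap v$ and heads in $P_v$. Writing $g_u=\sum_{v\subset u}g_v$, we require
$$|W(g_u)|\lesssim\tau_j\ \text{ for every $j$-cluster }u,\qquad |g_o(\{x_*\})|\gtrsim1.\tag{9}$$
In particular $W(g_o)=0$. The *cost* of the scheme is $\sum_v\#P_v$, which bounds the length of $g_o$.

**Step 1: every scheme has $\beta(g_o)\lesssim\lambda$.** Choose a point $x_u$ in each cluster $u$, and let $f\in\mathcal F(1)$. For a dipole of length $D$ with tail in $v$, linearizing $f$ at $x_v$ makes an error $\lesssim|\phi|D(D+\ell_1)\lesssim\lambda$. Hence
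$$g_v(f)=\nabla f(x_v)^\top W(g_v)+O(\lambda).$$
Moving the gradient from a $j$-cluster to its parent makes an error $\lesssim\ell_{j+1}\tau_j=\lambda$. At $o$ the moment vanishes, which proves the claim.

**Step 2: a scheme exists.** The entries of $c$ sum to zero. So $c=\sum_e\phi_e[x_e,y_e]$ over the edges of a minimum spanning tree of its support, with $\phi_e\lesssim1$.

Deleting an edge of length $D$ leaves two parts $U,U'$ at distance at least $D$. The function $D^2\prod_{z\in U}(1-\chi((x-z)/D))$ has bounded second derivatives, and equals $0$ on $U$ and $D^2$ on $U'$. Testing $c$ on it gives $\phi_e\lesssim D^{-2}$. Since $\min(1,D^{-2})\lesssim\omega(D)$, all these dipoles are admissible.

Discard the edges with no end in $o$. Orient the others to have their tails in $o$, and assign each to the 1-cluster of its tail. The entry at $x_*$ is unchanged.

For a $j$-cluster $u$, test $c$ on the coordinates of $\ell_j\chi((x-x_u)/(C\ell_j))(x-x_u)$, with a large real $C$. This gives
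$$\Bigl|\sum_{x\in u}c(\{x\})(x-x_u)\Bigr|\lesssim1/\ell_j .$$
The sum differs from $W(g_u)$ only through edges with exactly one end in $u$. Such an edge has length $D\gg\ell_j$ and contributes $\lesssim1/D$. Thus $|W(g_u)|\lesssim1/\ell_j$ for all $j\le k$.

In case (b) we have $g_o=c$, so $W(g_o)=0$. In case (a), the matrix with columns $(y_p-x_*)/\ell_{k+1}$ has an inverse of norm at most 2. We can therefore cancel $W(g_o)$ by dipoles $\phi_p[x_*,y_p]$ with
$$\phi_p\lesssim(\ell_k\ell_{k+1})^{-1}=\lambda/\ell_{k+1}^2\ll1.$$
They are admissible and have moments $\lesssim1/\ell_k$. So (9) holds.

**Step 3: splitting a scheme into atoms.** Fix a scheme of minimal cost. Ignore the clusters $v$ with $g_v=0$, for which $P_v$ is empty.

If $P_v\cap v$ is a single point, let $Z_v=P_v\cap v$. Otherwise color a minimum spanning tree of $P_v\cap v$ properly with two colors, and let $Z_v$ be the smaller color class. Fix $z\in Z_v$.

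To every dipole with head outside $v$, apply
$$\phi[x,y]=\phi[z,y]-\phi[z,x].\tag{10}$$
Both terms are admissible, because $|z-x|\ll|x-y|$. Next, route each dipole with both ends in $v$ along the tree. The edges on its path are no longer than the dipole, so admissibility is preserved. After reorientation, every dipole leads from $Z_v$ to $P_v\setminus Z_v$.

If $\operatorname{diam}Z_v\lesssim\tau_0=\lambda/\ell_1$, apply (10) to all dipoles and replace $Z_v$ by $\{z\}$. This is allowed because $\omega(D+C\tau_0)\asymp\omega(D)$ for all $D\ge0$. It always happens when $\ell_1=\sqrt\lambda$. We are left with two possibilities:

(i) $\#Z_v=1$;

(ii) $\ell_1=\lambda$, $\#P_v\le2\#(P_v\setminus Z_v)$, and $Z_v$ contains points $z',z''$ at a distance $D$ with $1\ll D\lesssim\lambda$.

For each $y\in P_v\setminus Z_v$, call the sum of the dipoles of $g_v$ with head $y$ a *regular atom*. Its moment is $\lesssim\tau_0$, since $D\omega(D)\le\tau_0$. In case (ii), add one *free atom* $D^{-1}[z',z'']$. It is admissible, its moment has norm $\tau_0=1$, and it uses only points of $Z_v$.

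The atoms, at level 0, and the clusters above them form a tree with root $o$. For a vector $\mu$ of finite hyperreal multipliers, one for each atom, let $g_u(\mu)$ be the corresponding combination of the atoms below the node $u$. Put $W_u(\mu)=W(g_u(\mu))$. Let $\bar\mu$ be the standard part of $\mu$, restricted to the regular atoms.

Let $\mathcal M_u$ consist of the $\mu$ supported below $u$ which satisfy the moment bounds in (9) at $u$ and at all clusters below it. For a node $u$ of level $j$, define
$$p_u=\dim\{\bar\mu:\mu\in\mathcal M_u\},\qquad
s_u=\dim\{\operatorname{st}(W_u(\mu)/\tau_j):\mu\in\mathcal M_u,\ \bar\mu=0\},$$
except that $s_o=d$. These are dimensions of real vector spaces.

A regular atom has $(p,s)=(1,0)$, and a free atom has $(p,s)=(0,1)$. The scheme itself corresponds to the vector $\mathbf 1$, equal to 1 on regular atoms and 0 on free ones. So $p_u\ge1$ for every cluster in the tree.

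Minimality implies $p_o=1$. Otherwise some $\mu\in\mathcal M_o$ has $\bar\mu_e\ne\bar\mu_{e'}$ for two regular atoms $e,e'$. By (9), at least one of $g_o(\mu-\mu_e\mathbf 1)$ and $g_o(\mu-\mu_{e'}\mathbf 1)$ has a noninfinitesimal entry at $x_*$. This gives a scheme in which one regular atom is absent. Its head can be removed from the corresponding $P_v$, which lowers the cost.

**Step 4: a dimension inequality.** Let $u$ have level $j\ge1$, let $u'$ range over its children, and put $s'=\max s_{u'}$. We claim that
$$0\le\sum_{u'}p_{u'}-p_u\le s_u-s'.\tag{11}$$

The first inequality holds because $\mathcal M_u\subset\bigoplus\mathcal M_{u'}$. Denote the middle expression by $q$. Choose $\mu^1,\dots,\mu^q\in\bigoplus\mathcal M_{u'}$ such that the $\bar\mu^i$ are independent modulo $\{\bar\mu:\mu\in\mathcal M_u\}$. In a child attaining $s'$, choose $\nu^1,\dots,\nu^{s'}\in\mathcal M_{u'}$ such that $\bar\nu^i=0$ and the vectors $\operatorname{st}(W_u(\nu^i)/\tau_{j-1})$ are independent. Define a linear map over the hyperreals by
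$$\Phi(a,b)=\sum_ia_iW_u(\mu^i)+\sum_ib_iW_u(\nu^i).$$
Then
$$|\Phi(a,b)|\lesssim\tau_j\quad\Longrightarrow\quad|(a,b)|\ll1.\tag{12}$$

To see this, first let $(a,b)$ be finite. Then $\sum a_i\mu^i+\sum b_i\nu^i\in\mathcal M_u$, so $\operatorname{st}a=0$. Divide $\Phi(a,b)$ by $\tau_{j-1}$ and take standard parts. Since $|W_u(\mu^i)|\lesssim\tau_{j-1}$ and $\tau_j\ll\tau_{j-1}$, we get $\operatorname{st}b=0$. An infinite $(a,b)$ is excluded by applying this argument to $(a,b)/|(a,b)|$.

By (12), $\Phi$ is injective. So $q+s'\le d$, which is (11) at the root. For $j<k$, take an orthonormal basis $\xi_1,\dots,\xi_{q+s'}$ of the range of $\Phi$. By (12), each $\Phi^{-1}(\tau_j\xi_i)$ is infinitesimal. It therefore gives $\mu\in\mathcal M_u$ with $\bar\mu=0$ and $W_u(\mu)/\tau_j=\xi_i$. The vectors $\operatorname{st}\xi_i$ are orthonormal, so $s_u\ge q+s'$. This proves (11).

**Step 5: counting.** Let $b=b_{\kappa-1/2}$. Let $T_j(s)$ be the maximum of $b(d_1)\prod_{i=2}^j(d_i+1)$ over nonnegative integers with sum $s$. It is nondecreasing in $s$. We show by induction that every $j$-cluster $u$ in the tree satisfies
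$$\sum_{v\subset u}\#P_v\le p_uT_j(s_u).\tag{13}$$

Let $j=1$. In case (i), (11) gives $\#P_v\le p_v+s_v+1\le p_v(s_v+2)$. In case (ii), it gives $s_v\ge1$ and $\#P_v\le2(p_v+s_v-1)\le2p_vs_v$. Case (ii) occurs only when $b(s)=\max(s+2,2s)$, so (13) holds in both cases.

For $j\ge2$, the induction hypothesis and (11) bound the left side of (13) by
$$(p_u+s_u-s')\,T_{j-1}(s')\le p_u(1+s_u-s')\,T_{j-1}(s')\le p_uT_j(s_u).$$

At the root, $p_o=1$ and $s_o=d$. The cost is therefore at most $T_k(d)=N_{\kappa-1/2}$. By (9) and Step 1, $g_o$ is the required vector. This contradicts the choice of the counterexamples and proves Lemma 4.2. ∎

## REFERENCES

1. Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
2. Brudnyi, Yu. and Shvartsman, P. (2001). Whitney's extension problem for multivariate $C^{1,\omega}$-functions. *Trans. Amer. Math. Soc.* **353** 2487–2512.
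3. Cai, T.T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* **100** 126–136.
4. Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
5. Gasser, T., Sroka, L. and Jennen-Steinmetz, C. (1986). Residual variance and residual pattern in nonlinear regression. *Biometrika* **73** 625–633.
6. Hall, P., Kay, J.W. and Titterington, D.M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* **77** 521–528.
7. Munk, A., Bissantz, N., Wagner, T. and Freitag, G. (2005). On difference-based variance estimation in nonparametric regression when the covariate is high dimensional. *J. R. Statist. Soc.* **B 67** 19–41.
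8. Shvartsman, P. (1987). Traces of functions of Zygmund class. *Siberian Math. J.* **28** 853–863.
9. Shvartsman, P. (2008). The Whitney extension problem and Lipschitz selections of set-valued mappings in jet-spaces. *Trans. Amer. Math. Soc.* **360** 5529–5550.
10. Spokoiny, V. (2002). Variance estimation for high-dimensional regression models. *J. Multivariate Anal.* **82** 111–133.
11. Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.
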